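# Convergence of the Iterates of a Successive Linear Programming Method on Generic and on Tame Problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Zhang proved that, for continuously differentiable data and a bounded level set, an infinite run of his successive linear programming (SLP) method has at least one limit point that is stationary for the exact penalty function. We strengthen this theorem for bounded runs in three ways.

First, if the gradients are locally Lipschitz, then for almost every quadratic perturbation of the objective and affine perturbation of the penalized constraints, the unmodified method with basic LP solutions converges to a single stationary point. No Łojasiewicz inequality is assumed.

Second, for any continuously differentiable data, asymptotically at least half of the iterates are near the stationary set. The fraction one half is best possible.

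Third, let a nondecreasing function $\zeta(\alpha)=O(\alpha^2)$ of the step bound serve as a floor under the denominator of the ratio test. Then the nonlinear variables converge on all continuously differentiable tame (for example, semialgebraic or analytic) problems if and only if $\int_0^1\log^+(1/\zeta)<\infty$.

**KEY WORDS**

Successive linear programming; exact penalty function; trust region; convergence of iterates; generic problems; o-minimal structures

## §1 Introduction

We consider the nonlinear program

$$\begin{aligned}\min\ &F(x)\triangleq f(x_1)+px_2\\ \text{s.t. }&G_i(x)=0,\quad i=1,\dots,h_0,\\ &G_i(x)\le 0,\quad i=h_0+1,\dots,h,\\ &Ax\le c.\end{aligned}\tag{1.1}$$

Here $x=(x_1,x_2)\in R^n\times R^m$, $N=n+m$, and $G(x)=g(x_1)+Qx_2$. The functions $f:R^n\to R$ and $g:R^n\to R^h$ are always continuously differentiable. Scalar products are written $xy$. The maximum norm is $\|\cdot\|$ and the Euclidean norm is $|\cdot|$.

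SLP methods for (1.1) go back to Griffith and Stewart [1]. Zhang [2] analysed a version based on an exact penalty function and an adaptive step bound; see also [3]. His Theorem 4.5 says that if the initial level set is bounded and the run is infinite, then at least one limit point is stationary.

Related trust region methods for composite functions are treated in [4]–[7]. If a step is accepted only when it achieves a fixed fraction of the predicted decrease, one can show that every limit point is stationary [8, Ch. 11], and complexity bounds are known [9]. Zhang's method accepts any decrease. For such a rule, Yuan [10] found nonstationary limit points in smooth minimization with quadratic models, and Powell [11] proved that the gradients tend to zero along a specified subsequence.

Convergence of the whole sequence is usually derived from the Kurdyka–Łojasiewicz (KL) inequality [12], [13]. The closest results known to us are those of Bolte and Pauwels [14], Pauwels [15], and Xu, Li and Pong [16]. They rest on quadratically regularized subproblems, or on a decrease proportional to the squared step length. A linear subproblem provides no such decrease. Mao et al. [17] state a single-limit theorem, under the KL inequality and further assumptions, for a related method with different acceptance and radius rules. For Zhang's method the KL inequality cannot suffice, as the polynomial example in Proposition 5.1 shows.

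We prove the following for bounded infinite runs.

1. **Generic convergence of the unmodified method** (Theorem 4.5). Let the gradients be locally Lipschitz. Add $t|x_1|^2+vx$ to $F$ and $Ex_1+e$ to $G$. For almost every $(t,v,E,e)$, every such run that uses basic LP solutions converges to one stationary point. If the starting point is fixed in advance, the restriction to basic solutions can be dropped.

2. **The exact proportion under Zhang's hypotheses** (Theorem 4.3, Proposition 5.1). At most $\ell/2+O(1)$ of the first $\ell$ iterates are at distance $\varepsilon$ or more from the stationary set. The factor $1/2$ cannot be lowered.

3. **The exact safeguard needed on tame problems** (Theorems 4.6 and 5.3). In the ratio test, replace the predicted decrease $\Delta R$ by $\max\{\Delta R,\zeta(\alpha)\}$, where $\alpha$ is the step bound and $\zeta(\alpha)=O(\alpha^2)$ is nondecreasing. The nonlinear variables $x_1$ converge on every tame problem if and only if
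$$\int_0^1\log^+\frac1{\zeta(\alpha)}\,d\alpha<\infty .\tag{1.2}$$
Neither Lipschitz gradients nor a constraint qualification is needed. Under (1.2) the linear variables also converge if ties in them are broken by least norm.

In §2 we study the linearized penalty function and prove a KL-type inequality for the optimal value of the linear subproblem. In §3 we state the algorithm and the generic properties of its subproblems. The convergence theorems are in §4, and the examples showing sharpness are in §5.

## §2 Some Results on the Exact Penalty Function and Its Linearization

Fix weights $\omega_i>0$ and put

$$\theta(z)=\sum_{i\le h_0}\omega_i|z_i|+\sum_{i>h_0}\omega_i\max(0,z_i),\qquad \Omega'=\{x:Ax\le c\},$$

$$P(x)=F(x)+\theta(G(x)),\qquad R(x,d)=F(x)+\nabla F(x)d+\theta\big(G(x)+\nabla G(x)d\big).$$

As in [2], the set $\Omega^*$ of *stationary points* consists of the $x\in\Omega'$ such that

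$$\nabla F(x)+\lambda\nabla G(x)+\nu=0\tag{2.1}$$

for some $\lambda\in\partial\theta(G(x))$ and some $\nu$ in the normal cone of $\Omega'$ at $x$. Equivalently, $d=0$ minimizes the convex function $R(x,\cdot)$ subject to $x+d\in\Omega'$. A stationary point that is feasible for (1.1) is a Kuhn–Tucker point.

Fix $M>0$. For $x\in\Omega'$ and $\alpha>0$, the linear subproblem is

$$\min R(x,d)\quad\text{s.t.}\quad\|d_1\|\le\alpha,\quad\|d_2\|\le M,\quad x+d\in\Omega'.\tag{2.2}$$

Let $\Delta(x,\alpha)$ be $P(x)$ minus its optimal value, and let $\chi(x)=\Delta(x,1)$. The next facts are elementary; compare [2, Theorem 4.1 and Lemma 4.2].

**Proposition 2.1**

(a) $\Delta(x,\alpha)\ge\min(\alpha,1)\chi(x)\ge0$, and $\Delta(x,\alpha)=0$ exactly when $x\in\Omega^*$. The function $\chi$ is lower semicontinuous on $\Omega'$, so $\Omega^*$ is closed.

(b) $P(x+d)-R(x,d)=o(\|d_1\|)$, uniformly for bounded $x$ and all $d_2$. The difference is zero if $d_1=0$.

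(c) If $x\in\Omega^*$, $y\in\Omega'$, $y_1=x_1$ and $P(y)=P(x)$, then the segment $[x,y]$ lies in $\Omega^*$.

**Proof**

(a) The first sentence follows by scaling $d$, since $R(x,\cdot)$ is convex and $R(x,0)=P(x)$. Let $d$ solve (2.2) at $(x,1)$ and let $0<t<1$. For $y\in\Omega'$ near $x$, the step $x+td-y$ is feasible at $(y,1)$. Hence $\liminf_{y\to x}\chi(y)\ge P(x)-R(x,td)\ge t\chi(x)$. Let $t\to1$.

(b) The function $\theta$ is Lipschitz, $F$ and $G$ are affine in $x_2$, and $\nabla f,\nabla g$ are uniformly continuous on bounded sets.

(c) The convex function $L(z)=R(y',z-y')$ is the same for all $y'\in[x,y]$, and $L(y')=P(y')$. Both $x$ and $y$ minimize $L$ on $\Omega'$. So every $y'\in[x,y]$ does, which means $y'\in\Omega^*$. ∎

We next express $\Delta$ through multipliers. Write $P=\max_{j\in I}\varphi_j$, where the $\varphi_j$ are the functions $F+\sum_iu_i\omega_iG_i$ with $u_i=\pm1$ for $i\le h_0$ and $u_i\in\{0,1\}$ for $i>h_0$. Then $R(x,d)=\max_{j\in I}\{\varphi_j(x)+\nabla\varphi_j(x)d\}$.

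Index the rows $a_j$ of $A$ by a set $I'$ disjoint from $I$. On $\Omega'$ define the nonnegative slacks

$$s_j(x)=P(x)-\varphi_j(x)\quad(j\in I),\qquad s_j(x)=c_j-a_jx\quad(j\in I').$$

A *multiplier* is a vector $y\ge0$, indexed by $I\cup I'$, with $\sum_{j\in I}y_j=1$. Put

$$\xi(x,y)=\sum_{j\in I}y_j\nabla\varphi_j(x)+\sum_{j\in I'}y_ja_j .$$

**Proposition 2.2** For every compact $K\subset\Omega'$ there is a constant $C$ with the following property. If $x\in K$, $\alpha>0$ and $b=\min(\alpha,M)$, then either $\Delta(x,\alpha)\ge b$, or some multiplier $y$ with $\|y\|\le C$ satisfies

$$\Delta(x,\alpha)\ge ys(x)+b\,\|\xi(x,y)\|_1.\tag{2.3}$$

**Proof**

By linear programming duality,

$$\max\{P(x)-R(x,d):\|d\|\le b,\ x+d\in\Omega'\}=\min_y\{ys(x)+b\|\xi(x,y)\|_1\},$$

where $y$ ranges over all multipliers. So (2.3) holds for some $y$. If $\|\xi\|_1\ge1$, the first alternative holds.

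Otherwise $\nu=\sum_{I'}y_ja_j$ is bounded by a constant depending only on $K$. Replace $(y_j)_{j\in I'}$ by a basic optimal solution of

$$\min\Big\{\sum_{I'}y'_js_j(x):\ \sum_{I'}y'_ja_j=\nu,\ y'\ge0\Big\}.$$

This preserves (2.3). The rows with positive coefficients are now linearly independent. There are finitely many such sets of rows, so $y$ is uniformly bounded. ∎

Call (1.1) *tame* if the restrictions of $f$ and $g$ to all closed cubes are definable in one o-minimal structure on the real field. Semialgebraic data and real analytic data are tame. We use these standard facts [18]:

- A definable subset of $R$ is a finite union of points and intervals.
- A definable family of nonempty sets has a definable selection.
- A definable function of $r>0$ is $C^1$ and monotone for small $r$, and its derivative is definable.

In particular, if $u$ is definable and $u(0+)=0$, then $\dot u(r)$ has a limit in $[-\infty,\infty]$ as $r\downarrow0$. By l'Hôpital's rule, it equals $\lim u(r)/r$.

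The proof below follows a curve of worst points, as in Kurdyka's proof of the gradient inequality [12]. The new point is that the multipliers may charge inactive pieces, with a complementarity error as large as half of the objective gap.

**Proposition 2.3** Let (1.1) be tame, $K\subset\Omega'$ compact and $P^*\in R$. There are $\bar r>0$ and a nonincreasing integrable function $\psi:(0,\bar r]\to[1,\infty)$ such that

$$\Delta(x,\alpha)\ge\min\Big\{\frac r2,\ \frac{\alpha}{\psi(r)}\Big\}\tag{2.4}$$

for all $\alpha>0$ and all $x\in K$ with $r=P(x)-P^*\in(0,\bar r]$.

**Proof**

We may take $K$ to be the intersection of $\Omega'$ with a cube. With $C$ from Proposition 2.2, consider the definable family of compact sets

$$T(r)=\{(x,y):x\in K,\ P(x)=P^*+r,\ y\text{ a multiplier},\ \|y\|\le C,\ ys(x)\le r/2\}.$$

It is enough to find a nonincreasing integrable $\psi\ge1$ such that, for small $r$,

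$$\|\xi(x,y)\|_1\ge1/\psi(r)\quad\text{on }T(r).\tag{2.5}$$

Indeed, Proposition 2.2 then gives $\Delta(x,\alpha)\ge\min\{r/2,\min(\alpha,M)/\psi(r)\}$. Since $r\psi(r)\le\int_0^r\psi\to0$, we have $M/\psi(r)\ge r/2$ for small $r$, and (2.4) follows.

If $T(r)$ is empty for all small $r$, take $\psi=1$. Otherwise it is nonempty for all small $r$, and we select a definable curve $(x(r),y(r))$ minimizing $\|\xi\|_1$ on $T(r)$. Write $s_j(r)=s_j(x(r))$. For small $r$, all coordinates of $x,y,s$ are bounded, monotone and $C^1$. Differentiating $\varphi_j(x(r))=P^*+r-s_j(r)$ and $a_jx(r)=c_j-s_j(r)$ gives

$$\xi\dot x=1-\sum_{j\in I\cup I'}y_j\dot s_j.\tag{2.6}$$

Let $l_j=\lim_{r\downarrow0}y_js_j/r$. Then $l_j\ge0$ and $\sum_jl_j\le1/2$. We claim that $\limsup_{r\downarrow0}y_j\dot s_j\le l_j$. There are two cases.

- If $y_j$ is nondecreasing in $r$, then $y_j\dot s_j\le\frac d{dr}(y_js_j)\to l_j$.
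- Otherwise $y_j$ is nonincreasing and not identically zero, so it has a finite positive limit $y_j^0$ at $0$. Then $s_j/r\to l_j/y_j^0$. Hence $\dot s_j\to l_j/y^0_j$ and $y_j\dot s_j\to l_j$.

By (2.6), $\|\xi\|_1\|\dot x\|\ge1/3$ for small $r$. The function $\max\{1,3\|\dot x\|\}$ is integrable, because the coordinates of $x$ are bounded and monotone. It is definable, hence monotone near $0$. If it is nonincreasing, take it as $\psi$. Otherwise it is bounded near $0$, and we take a constant upper bound as $\psi$. This proves (2.5). ∎

## §3 Successive Linear Programming Algorithm

Let $\zeta:(0,\infty)\to[0,\infty)$ be nondecreasing, with $\zeta(\alpha)=O(\alpha^2)$ as $\alpha\downarrow0$. **For $\zeta\equiv0$ the following is exactly the algorithm of [2].** A positive $\zeta$ acts like the forcing functions of direct search methods [19]. It changes neither the subproblem nor the rule for accepting a step.

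**SLP Algorithm**

1° Choose $x^{(1)}\in\Omega'$, $\alpha_1>0$, $0<\rho_1<\rho_2<1$ and $\gamma>1$. Put $k=1$.

2° Let $d^{(k)}$ be any optimal solution of (2.2) at $(x^{(k)},\alpha_k)$.

3° Put $\Delta R^{(k)}=\Delta(x^{(k)},\alpha_k)$ and $\Delta P^{(k)}=P(x^{(k)})-P(x^{(k)}+d^{(k)})$. Stop if $\Delta R^{(k)}=0$. Otherwise put

$$\sigma_k=\frac{\Delta P^{(k)}}{\max\{\Delta R^{(k)},\zeta(\alpha_k)\}}.$$

4° Update

$$\alpha_{k+1}=\begin{cases}\alpha_k/\gamma&\sigma_k<\rho_1\\ \gamma\alpha_k&\sigma_k>\rho_2\\ \alpha_k&\text{otherwise,}\end{cases}\qquad x^{(k+1)}=\begin{cases}x^{(k)}+d^{(k)}&\sigma_k>0\\ x^{(k)}&\text{otherwise.}\end{cases}$$

Increase $k$ by one and go to 2°.

By Proposition 2.1(a), the algorithm stops only at a stationary point. All radii $\alpha_k$ belong to the countable set $\mathcal A=\{\alpha_1\gamma^j:j\in Z\}$.

Consider the following linear equations in $d$:

$$G_i(x)+\nabla G_i(x)d=0,\qquad a_j(x+d)=c_j,\qquad (d_1)_j=\pm\alpha,\qquad (d_2)_j=\pm M.\tag{3.1}$$

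A *basis* $\beta$ is a choice of $N$ of them, signs included. Its coefficient matrix $B_\beta(J)$ depends on $x$ only through $J=\nabla g(x_1)$. Call $\beta$ *admissible* if $\det B_\beta(J)$ is not the zero polynomial in $J\in R^{h\times n}$. When the matrix is nonsingular, denote the solution by $d_\beta(x,\alpha)$. An optimal solution of (2.2) of this form is a *basic step*.

**Proposition 3.1** Every extreme point of the optimal set of (2.2) is a basic step.

**Proof**

Let $d$ be optimal, and suppose that the equations (3.1) which it satisfies have rank less than $N$. Take $w\ne0$ in their common kernel. For small $|t|$, the step $d+tw$ is feasible and $R(x,d+tw)$ is affine in $t$. By optimality it is constant in $t$, so $d$ is not extreme. ∎

Thus a unique optimal solution is basic. So is a solution returned by the simplex method on the LP formulation in [2], whose optimal set projects bijectively onto that of (2.2).

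Call the problem *regular* if the following hold.

(R1) $\Omega^*$ is at most countable.

(R2) $B_\beta(\nabla g(\bar x_1))$ is nonsingular for every $\bar x\in\Omega^*$ and every admissible $\beta$.

(R3) If $\bar x\in\Omega^*$, $\beta$ is admissible, $\alpha\in\mathcal A$, and $d=d_\beta(\bar x,\alpha)$ has $d_1\neq0$, then $P(\bar x+d)\ne P(\bar x)$.

For $\pi=(t,v,E,e)\in R\times R^N\times R^{h\times n}\times R^h$, let *problem $\pi$* be (1.1) with data

$$F_\pi(x)=F(x)+t|x_1|^2+vx,\qquad G_\pi(x)=G(x)+Ex_1+e.\tag{3.2}$$

The study of optimality conditions under almost every perturbation goes back to Spingarn and Rockafellar [20]. We use Minty's parametrization of a monotone graph [21] and two facts from [22]. A locally Lipschitz map $R^D\to R^D$ takes null sets to null sets. By the area formula, almost all of its fibres are at most countable.

**Proposition 3.2** Let $\nabla f$ and $\nabla g$ be locally Lipschitz, and fix $\omega,M,\alpha_1,\gamma$.

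(a) Problem $\pi$ is regular for Lebesgue almost every $\pi$.

(b) Fix also $x^{(1)}$. For almost every $\pi$, each subproblem met by the algorithm on problem $\pi$ has a unique solution.

**Proof**

(a) Let $\Theta(z,x)=\theta(z)$ for $x\in\Omega'$, and $\Theta(z,x)=+\infty$ otherwise. For $w\in R^{h+N}$ put

$$(z,\bar x)=\operatorname{prox}_\Theta(w),\qquad(\lambda,\nu)=w-(z,\bar x).$$

This is a Lipschitz parametrization of the graph of $\partial\Theta$. Define $\Psi(t,J,w)=(t,v,E,e)$ by

$$E=J-\nabla g(\bar x_1),\qquad e=z-G(\bar x)-E\bar x_1,$$
$$v=-\nabla F(\bar x)-2t(\bar x_1,0)-\lambda\,(J,Q)-\nu .$$

The map $\Psi$ is locally Lipschitz between spaces of the same dimension $1+N+hn+h$. For $\pi=\Psi(t,J,w)$ we have $G_\pi(\bar x)=z$ and $\nabla G_\pi(\bar x)=(J,Q)$. By (2.1), the stationary points of problem $\pi$ are exactly the points $\bar x$ arising from the fibre $\Psi^{-1}(\pi)$. Hence (R1) holds for almost every $\pi$.

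For admissible $\beta$, the set $\{(t,J,w):\det B_\beta(J)=0\}$ is null. So is its image under $\Psi$, which gives (R2) almost everywhere.

For (R3), fix $\beta$, $\alpha\in\mathcal A$, and $(J,w)$ with $\det B_\beta(J)\ne0$. Let $t$ vary, with $\pi=\Psi(t,J,w)$. Then $\bar x$, $G_\pi$ and $d=d_\beta(\bar x,\alpha)$ do not change. Hence the penalty function of problem $\pi$ satisfies

$$P_\pi(\bar x+d)-P_\pi(\bar x)=\text{const}+t\big(|\bar x_1+d_1|^2-|\bar x_1|^2-2\bar x_1d_1\big)=\text{const}+t|d_1|^2 .$$

If $d_1\ne0$, this vanishes for only one $t$. By Fubini's theorem, the Borel set of $(t,J,w)$ that violate (R3) for this pair $(\beta,\alpha)$ is null, and so is its image. There are countably many pairs.

(b) Fix a finite list, possibly empty, of pairs $(\beta,\alpha)$ with $\alpha\in\mathcal A$. Start from $x^{(1)}$ and apply the moves $y\mapsto y+d_\beta(y,\alpha)$ in turn. The end point $y(E,e)$ is defined and continuous on an open set of $(E,e)$, and it does not depend on $(t,v)$.

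Fix also $\alpha'\in\mathcal A$, and $(t,E,e)$ with $y(E,e)\in\Omega'$. Up to a constant, the subproblem at $(y(E,e),\alpha')$ minimizes a fixed continuous function of $d$ plus $vd$ over a fixed compact set. This minimum is a finite concave function of $v$, and every optimal $d$ is a supergradient. So the solution is unique for almost every $v$.

Nonuniqueness is a semialgebraic condition on the coefficients of the subproblem, so the exceptional set of $\pi$ is Borel. By Fubini's theorem it is null. Discard these sets for the countably many lists and radii $\alpha'$. For the remaining $\pi$, Proposition 3.1 and induction show that every iterate is one of the points $y(E,e)$ and that its subproblem has a unique solution. ∎

## §4 Convergence

Throughout this section the run is infinite and $\{x^{(k)}\}$ is bounded. Boundedness holds under the assumption of [2] that $\{x\in\Omega':P(x)\le P(x^{(1)})\}$ is bounded. Lemmas 4.1 and 4.2 adapt familiar trust region arguments [8], [11]. Some extra care is needed because $d_2$ does not shrink with the radius.

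The values $P(x^{(k)})$ decrease to a limit $P^*$, and $P=P^*$ at every limit point. Put

$$r_k=P(x^{(k)})-P^*,\qquad\delta_k=r_k-r_{k+1},\qquad S=\{k:\sigma_k\ge\rho_1\}.$$

Then $\delta_k\to0$, and

$$\delta_k\ge\rho_1\max\{\Delta(x^{(k)},\alpha_k),\zeta(\alpha_k)\}>0\qquad(k\in S).\tag{4.1}$$

**Lemma 4.1** For every function $W:\mathcal A\to[0,\infty)$ and every $\ell$,

$$\sum_{k\le\ell,\ k\notin S}W(\alpha_k)\le\sum_{k\le\ell,\ k\in S}W(\gamma\alpha_k)+\sum_{a\in\mathcal A,\ a\le\alpha_1}W(a).$$

**Proof**

Fix $a\in\mathcal A$. The moves of the radius from $a$ to $a/\gamma$ alternate with its moves from $a/\gamma$ to $a$. If $a>\alpha_1$, the first such move is upward. Every $k\notin S$ is a downward move, and every upward move has $k\in S$. Multiply the resulting inequality between the counts by $W(a)$ and sum over $a$. ∎

**Lemma 4.2** Let a subsequence $x^{(k_i)}$ converge to $\bar x$. If $\alpha_{k_i}\to0$, or if all $k_i\in S$, then $\bar x\in\Omega^*$.

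**Proof**

First let $\alpha_{k_i}\to0$, and suppose $\bar x\notin\Omega^*$. There are $\varepsilon>0$ and $k_0$ such that

$$k\ge k_0,\quad\|x_1^{(k)}-\bar x_1\|\le2\varepsilon\quad\Longrightarrow\quad\chi(x^{(k)})\ge\varepsilon.\tag{4.2}$$

Otherwise some limit point $y$ would have $y_1=\bar x_1$ and $\chi(y)=0$, and Proposition 2.1(c) would give $\bar x\in\Omega^*$.

By Proposition 2.1(a),(b), there is $a\in(0,1]$ with $a\gamma/(\gamma-1)\le\varepsilon$ such that the left side of (4.2), together with $\alpha_k\le a$, implies

$$\Delta R^{(k)}\ge\varepsilon\alpha_k\ge\zeta(\alpha_k)\quad\text{and}\quad\sigma_k>\rho_2 .$$

Take $i$ so large that $k_i\ge k_0$, $\alpha_{k_i}\le a$ and $\|x_1^{(k_i)}-\bar x_1\|\le\varepsilon$. From iteration $k_i$ on, the radius is multiplied by $\gamma$ for as long as it is at most $a$. Indeed, during that time $x_1$ travels at most $a\gamma/(\gamma-1)\le\varepsilon$, so (4.2) continues to apply. We thus reach $j\ge k_i$ with $\alpha_j>a/\gamma$ and $\delta_j\ge\rho_1\varepsilon a/\gamma$. This contradicts $\delta_j\to0$.

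Now let all $k_i\in S$. By the first part we may assume that $\alpha_{k_i}$ is bounded away from zero. Then (4.1) and Proposition 2.1(a) give $\chi(x^{(k_i)})\to0$, so $\chi(\bar x)=0$. ∎

**Theorem 4.3** Consider a bounded infinite run.

(a) For any $\zeta$, including $\zeta\equiv0$, and any $\varepsilon>0$, there is $C$ such that

$$\#\{k\le\ell:\operatorname{dist}(x^{(k)},\Omega^*)\ge\varepsilon\}\le\ell/2+C\qquad\text{for all }\ell .$$

(b) If $\zeta(\alpha)>0$ for all $\alpha>0$, then $\alpha_k\to0$ and every limit point is stationary.

**Proof**

For $a>0$, let $U_\ell(a)=\#\{k\le\ell:k\notin S,\ \alpha_k\ge a\}$. Lemma 4.1, with $W$ the indicator function of $[a,\infty)$, gives

$$U_\ell(a)\le\#\{k\le\ell:k\in S,\ \alpha_k\ge a/\gamma\}+C_a.\tag{4.3}$$

The two sets counted here are disjoint, so $2U_\ell(a)\le\ell+C_a$.

(a) By Lemma 4.2 and boundedness, there is $a>0$ such that every sufficiently large $k$ with $\operatorname{dist}(x^{(k)},\Omega^*)\ge\varepsilon$ has $k\notin S$ and $\alpha_k\ge a$. The bound on $U_\ell(a)$ applies.

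(b) Let $a>0$. By (4.1), only finitely many $k\in S$ have $\alpha_k\ge a/\gamma$. By (4.3), only finitely many $k\notin S$ have $\alpha_k\ge a$. So $\alpha_k\to0$, and Lemma 4.2 applies to every limit point. ∎

Part (a) contains Theorem 4.5 of [2].

We turn to regular problems. It is classical that SLP behaves like Newton's method near a vertex solution. The next lemma shows that, near any stationary point of a regular problem, a basic step with a radius bounded away from zero can keep the value between the stationary value and the current one only if it is a Newton step.

**Lemma 4.4** Let the problem be regular, $\bar x\in\Omega^*$, $a>0$, and let $K$ be bounded. There is $\eta>0$ with the following property. Suppose that $x\in\Omega'$, $\|x-\bar x\|\le\eta$, and $d$ is a basic step at $(x,\alpha)$ for some $\alpha\in\mathcal A$ with $\alpha\ge a$. If $x+d\in K$ and $P(\bar x)\le P(x+d)\le P(x)$, then

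$$\|x+d-\bar x\|\le\tfrac12\|x-\bar x\|.\tag{4.4}$$

**Proof**

Otherwise there are $x^i\to\bar x$, $\alpha^i$ and $d^i$ that satisfy the hypotheses and violate (4.4). Passing to a subsequence, we have $d^i=d_\beta(x^i,\alpha^i)$ for one basis $\beta$, which is necessarily admissible. The $d^i$ are bounded.

If $\beta$ contains an equation $(d_1)_j=\pm\alpha$, then the $\alpha^i$ are bounded. They take finitely many values, and we may assume that they are equal. If $\beta$ contains no such equation, $d_\beta$ does not depend on $\alpha$. In both cases (R2) gives $d^i\to\bar d=d_\beta(\bar x,\alpha)$ for some $\alpha\in\mathcal A$.

In the limit, $\bar x+\bar d\in\Omega'$ and $P(\bar x+\bar d)=P(\bar x)$. By (R3), $\bar d_1=0$. By Proposition 2.1(c), the segment $[\bar x,\bar x+\bar d]$ lies in $\Omega^*$. So (R1) forces $\bar d=0$.

Therefore $\beta$ contains only equations of the first two kinds in (3.1). It has the form $H(x)+\nabla H(x)d=0$ for a $C^1$ map $H:R^N\to R^N$ with $H(\bar x)=0$ and $\nabla H(\bar x)$ nonsingular. Hence

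$$x^i+d^i-\bar x=\nabla H(x^i)^{-1}\big[\nabla H(x^i)(x^i-\bar x)-H(x^i)\big]=o(\|x^i-\bar x\|),$$

which is a contradiction. ∎

**Theorem 4.5** The following hold for every $\zeta$, and in particular for the unmodified algorithm.

(a) On a regular problem, every bounded infinite run with basic steps converges to a single stationary point.

(b) Let $\nabla f,\nabla g$ be locally Lipschitz, and fix $\omega,M,\alpha_1,\gamma$. For almost every $\pi$, every bounded infinite run with basic steps on problem $\pi$, from any starting point, converges to a single stationary point.

(c) If $x^{(1)}$ is also fixed in advance, then (b) holds for that starting point without the restriction to basic steps.

**Proof**

Parts (b) and (c) follow from (a) and Propositions 3.1 and 3.2. We prove (a), taking $K$ in Lemma 4.4 to be the set of iterates.

*Every limit point is stationary.* Suppose that $x^{(k_i)}\to y\notin\Omega^*$. By Lemma 4.2, there is $a>0$ with $\alpha_{k_i}\ge a$ for all $i$. Hence $S$ is infinite, since otherwise $\alpha_k\to0$.

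Let $j_i$ be the largest element of $S$ not exceeding $k_i$. Then $j_i\to\infty$. After passing to a subsequence, $x^{(j_i)}\to\bar x$. We have $P(\bar x)=P^*$, and $\bar x\in\Omega^*$ by Lemma 4.2.

The radius shrinks at every iteration strictly between $j_i$ and $k_i$. So $\alpha_k\ge a/\gamma$ for $j_i\le k\le k_i$. Take $\eta$ from Lemma 4.4 for $\bar x$ and $a/\gamma$, and take $i$ so large that $\|x^{(j_i)}-\bar x\|\le\eta$. By induction, every step between $j_i$ and $k_i$ is either rejected or satisfies (4.4). Thus

$$\|x^{(k_i)}-\bar x\|\le\|x^{(j_i)}-\bar x\|\to0 .$$

This gives $y=\bar x\in\Omega^*$, a contradiction.

*Successive differences tend to zero.* Let $x^{(k_i)}\to\bar x$ and $x^{(k_i+1)}\to y$. Both points are stationary, with value $P^*$. If $\alpha_{k_i}$ is bounded away from zero along a subsequence, Lemma 4.4 gives $y=\bar x$. Otherwise $\alpha_{k_i}\to0$, so $y_1=\bar x_1$. Then Proposition 2.1(c) and (R1) again give $y=\bar x$. By boundedness, $x^{(k+1)}-x^{(k)}\to0$.

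*Conclusion.* A bounded sequence whose successive differences tend to zero has a connected set of limit points [23]. Here this set lies in $\Omega^*$, so it is at most countable. Hence it is a single point. ∎

For tame problems we assume no regularity and allow arbitrary optimal solutions of the subproblems. We say that a run obeys the *least norm rule* if each $d^{(k)}$ minimizes $\|d_2\|$ among the optimal solutions with the same part $d_1^{(k)}$. This condition is vacuous when $m=0$. Some such rule is needed for the convergence of $x_2$, because $P$ may be independent of one of its coordinates.

**Theorem 4.6** Consider a bounded infinite run on a tame problem.

(a) For any $\zeta$, including $\zeta\equiv0$, there are $C,\eta>0$ such that

$$P(x^{(\ell)})-P^*\le C\exp\Big(-\eta\sum_{k<\ell}\|x_1^{(k+1)}-x_1^{(k)}\|\Big)\qquad\text{for all }\ell.$$

(b) If (1.2) holds, then $\sum_k\alpha_k<\infty$, the sequence $x_1^{(k)}$ converges, and every limit point of $\{x^{(k)}\}$ is stationary.

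(c) If (1.2) holds and the run obeys the least norm rule, then $\sum_k\|x^{(k+1)}-x^{(k)}\|<\infty$ and $x^{(k)}$ converges to a stationary point.

**Proof**

Take $\psi$ from Proposition 2.3 for a compact set containing the iterates. Let $q=1-\rho_1/2$, and split $S$ into

$$S_1=\{k\in S:r_{k+1}>qr_k\},\qquad S_2=\{k\in S:r_{k+1}\le qr_k\}.$$

For large $k\in S_1$ we have $0<r_k\le\bar r$ and $\delta_k<\rho_1r_k/2$. So (4.1) and (2.4) give

$$\rho_1\alpha_k\le\delta_k\psi(r_k)\le\int_{r_{k+1}}^{r_k}\psi(r)\,dr .$$

Hence $\sum_{k\in S_1}\alpha_k<\infty$. Lemma 4.1 with $W(a)=\min(a,1)$ now yields

$$\sum_{k<\ell}\min(\alpha_k,1)\le C_1+(1+\gamma)\sum_{k<\ell,\ k\in S_2}\min(\alpha_k,1).\tag{4.5}$$

(a) Let $j$ be the number of $k<\ell$ in $S_2$. Then $r_\ell\le r_1q^j$. Since the run is bounded, $\|x_1^{(k+1)}-x_1^{(k)}\|\le C_2\min(\alpha_k,1)$. By (4.5), the sum in (a) is at most $C_3(1+j)$. The assertion follows.

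(b) If $k$ is the $j$-th element of $S_2$, then (4.1) gives $\rho_1\zeta(\alpha_k)\le r_k\le r_1q^{j-1}$. Since $\zeta$ is nondecreasing,

$$\begin{aligned}\sum_{k\in S_2}\min(\alpha_k,1)&=\int_0^1\#\{k\in S_2:\alpha_k\ge\alpha\}\,d\alpha\\&\le\int_0^1\Big(1+\frac{1}{\log(1/q)}\log^+\frac{r_1}{\rho_1\zeta(\alpha)}\Big)d\alpha<\infty .\end{aligned}$$

By (4.5), $\sum_k\min(\alpha_k,1)<\infty$, and therefore $\sum_k\alpha_k<\infty$. So $x_1^{(k)}$ has finite length and a limit $x_1^*$. All limit points are stationary by Lemma 4.2.

(c) For $z=(z',z'')\in R^h\times R^n$, let $Y(z)$ be the solution set of

$$\min_u\ pu+\theta(z'+Qu)\quad\text{s.t.}\quad(z'',u)\in\Omega'.\tag{4.6}$$

This is a linear program in which $z$ enters only the right-hand side. Its solution set is therefore Lipschitz in $z$ [24]: there is $L$ such that

$$\operatorname{dist}(u,Y(\tilde z))\le L\|z-\tilde z\|\qquad\text{whenever }u\in Y(z)\text{ and }Y(\tilde z)\ne\emptyset.\tag{4.7}$$

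With $d_1=d_1^{(k)}$ fixed, subproblem (2.2) becomes (4.6) at

$$z^k=\big(g(x_1^{(k)})+\nabla g(x_1^{(k)})d_1^{(k)},\ x_1^{(k)}+d_1^{(k)}\big),$$

with the extra bound $\|u-x_2^{(k)}\|\le M$. By (b), $z^k\to z^*=(g(x_1^*),x_1^*)$.

Each limit point $(x_1^*,u)$ of the run is stationary, so $u\in Y(z^*)$. Thus $\operatorname{dist}(x_2^{(k)},Y(z^*))\to0$, and the dual of (4.6) is feasible. Since (4.6) is feasible at $z^k$, the set $Y(z^k)$ is nonempty. By (4.7), $\operatorname{dist}(x_2^{(k)},Y(z^k))\to0$.

For large $k$ this distance is less than $M$. The least norm rule then makes $x_2^{(k)}+d_2^{(k)}$ a point of $Y(z^k)$ nearest to $x_2^{(k)}$. Let $j<k$ be large consecutive accepted iterations. Then $x_2^{(k)}\in Y(z^j)$ and $x_1^{(k)}=x_1^{(j)}+d_1^{(j)}$, so

$$\|d_2^{(k)}\|\le L\|z^k-z^j\|\le C_4(\alpha_j+\alpha_k).$$

Summing over the accepted iterations proves (c). ∎

## §5 Sharpness

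Fix any parameters $\alpha_1,\rho_1,\rho_2,\gamma$ allowed in step 1°. In both examples below, $m=0$, the penalty weights are $1$, and $\Omega'$ is a box. Every subproblem along the runs has a unique solution, so no rule for breaking ties can prevent the failures.

**Proposition 5.1** Suppose that $\zeta(a)=0$ for some $a>0$. There are a polynomial problem in two variables and an infinite run whose even-numbered iterates converge to a nonstationary point. In particular, the factor $1/2$ in Theorem 4.3(a) is best possible for the unmodified algorithm.

**Proof**

Put $b=\min\{\alpha_1,a/\gamma^2\}$ and write $x=b\,(u,y)$. Consider

$$\min\ y^2(y-1)-u^2y\quad\text{s.t.}\quad u+u^2=0,\quad|u|\le1,\quad0\le y\le1 .$$

Let $0<u\le1/4$, $y\in\{0,1\}$ and $\alpha\ge b$. The subproblem separates in the two variables. Its $u$-part is

$$-2uy\,d_u+|u+u^2+(1+2u)d_u|,$$

whose unique minimizer leads to $u^+=u^2/(1+2u)\in(0,u^2)$. Its $y$-part has slope $-u^2$ at $y=0$ and slope $1-u^2$ at $y=1$. So the unique trial point is $(u^+,1-y)$.

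Since $P(u,0)=u+u^2$ and $P(u,1)=u$, this step is always accepted. At $y=0$ we have $\Delta R=u+2u^2$ and $\Delta P>u$.

Start at $(u_1,0)$, where $0<u_1\le1/4$ and $1/(1+2u_1)>\rho_2$. We check by induction that $\alpha_k\ge b$ for all $k$. Let $k$ be odd, so that $y=0$.

- If $\alpha_k>a$, the next two radii exceed $a/\gamma^2$.
- If $\alpha_k\le a$, then $\zeta(\alpha_k)=0$ and $\sigma_k>\rho_2$, so the next two radii are at least $\alpha_k$.

The even-numbered iterates therefore tend to $(u,y)=(0,1)$. There $P$ has slope $1$ in $y$, and decreasing $y$ is feasible. So this point is not stationary. ∎

In the second example, the error in linearizing one constraint records the direction of the previous step. The objective then makes the next step continue in that direction.

**Proposition 5.2** Suppose that $\zeta$ is positive and (1.2) fails. There are a semialgebraic $C^1$ problem in three variables and a bounded infinite run that does not converge.

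**Proof**

*The problem.* Choose a rational $\tau\in(1,2)$ such that $\kappa=1-1/\tau$ satisfies $\gamma\kappa<1-\rho_2$. For $x=(u,w,y)$ put

$$z=w-uy,\qquad\phi(y)=\tfrac12\max(0,|y|-1)^2,\qquad B=2+\alpha_1,$$

and consider

$$\min\ f=u^2(\phi(y)-zy)\quad\text{s.t.}\quad|u|^\tau=0,\quad z=0,\quad\|x\|\le B .$$

Start with $y_1=0$, $z_1=\alpha_1u_1/(\kappa\tau)$ and a small $u_1>0$. The constants below are independent of $k$ and $u_1$. Define

$$u_k=\kappa^{k-1}u_1,\qquad b_k=\sup\{\alpha\in(0,1]:\zeta(\alpha)\le u_k^\tau/2\}.$$

The sequence $b_k$ is nonincreasing. Since $0<\zeta(\alpha)=O(\alpha^2)$, for small $u_1$ we have $\eta u_k^{\tau/2}\le b_k\le\alpha_1$ with some $\eta>0$.

Let $\Gamma$ be the countable additive group generated by $\mathcal A$. By excluding countably many values of $u_1$, we arrange that

$$\phi'(y)\ne\pm\,\alpha u_k/(\kappa\tau)\qquad\text{for all }y\in\Gamma,\ \alpha\in\mathcal A,\ k\ge1.\tag{5.1}$$

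Put $\alpha_0=\alpha_1$. We prove by induction that the $k$-th iterate has first coordinate $u_k$ and that

$$y_k\in\Gamma\cap[-B,B],\qquad|z_k|=\frac{\alpha_{k-1}u_k}{\kappa\tau},\qquad\frac{b_k}\gamma\le\alpha_k\le\alpha_1.\tag{5.2}$$

This holds for $k=1$. Assume it for $k$, and drop the index from $u,y,z$.

*The step.* Regard $f$ as a function of $(u,z,y)$, and put $d_z=d_w-y\,d_u-u\,d_y$. Then

$$R=f+f_ud_u+f_zd_z+f_yd_y+|u^\tau+\tau u^{\tau-1}d_u|+|z+d_z|,$$

where $f_u=O(u)$, $f_z=O(u^2)$ and $f_y=u^2(\phi'(y)-z)$. For small $u_1$ we have $|f_u|<\tau u^{\tau-1}$ and $|f_z|<1$. Also $f_y\ne0$ by (5.1). Under the single constraint $|d_y|\le\alpha_k$, the unique minimizer of $R$ is therefore

$$d_u=-u/\tau,\qquad d_z=-z,\qquad d_y=\alpha_k\operatorname{sgn}(z-\phi'(y)).\tag{5.3}$$

The trial point has

$$u^+=\kappa u,\qquad z^+=-d_ud_y=u\,d_y/\tau .\tag{5.4}$$

This step also satisfies the remaining constraints. Indeed, $d_u$, $d_w$, $u^+$ and $w^+$ are $O(u)$, whereas $\alpha_k\ge\eta u^{\tau/2}/\gamma$ and $\tau/2<1$. If $|y|\le2$, then $|y^+|\le B$. If $|y|>2$, then $|\phi'(y)|>1>|z|$, so $d_y$ has the sign of $-y$, and again $|y^+|\le B$. Thus (5.3) is the unique solution of the subproblem.

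*The radius.* Since $\alpha_k\le\gamma\alpha_{k-1}$, (5.2) and (5.4) give $|z^+|\le\gamma\kappa|z|$. Also $\kappa^\tau\le\gamma\kappa$. Hence

$$\Delta R=u^\tau+|z|+O(u^2),\qquad\Delta P\ge(1-\gamma\kappa)(u^\tau+|z|)-O(u^2),\qquad\Delta P=O(u).$$

For small $u_1$ it follows that

$$\Delta R\ge u^\tau/2,\qquad\rho_2\Delta R<\Delta P<\rho_1\zeta(\alpha_1).$$

So the step is accepted. If $\alpha_k<b_k$, then $\zeta(\alpha_k)\le\Delta R$ and the radius grows. If $\alpha_k\ge b_k$, then $\alpha_{k+1}\ge b_k/\gamma$. In both cases $\alpha_{k+1}\ge b_{k+1}/\gamma$.

If $\alpha_k=\alpha_1$, then $\sigma_k<\rho_1$ and the radius shrinks. Otherwise $\alpha_k\le\alpha_1/\gamma$. In both cases $\alpha_{k+1}\le\alpha_1$. Together with (5.4), this completes the induction.

*Divergence.* Since $u_k$ is geometric, there are $\eta',C'>0$, which may depend on $u_1$, such that

$$\gamma\sum_k\alpha_k\ge\sum_kb_k=\int_0^1\#\{k:\zeta(\alpha)\le u_k^\tau/2\}\,d\alpha\ge\eta'\int_0^1\log^+\frac1{\zeta(\alpha)}\,d\alpha-C'=\infty .$$

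The bounded sequence $y_k$ moves by exactly $\alpha_k$ at step $k$. So it changes direction infinitely often.

By (5.4), for $k\ge2$ the number $z_k$ has the sign of the preceding step in $y$. By (5.3), an upward motion can therefore reverse only when $y_k>1$, and a downward motion only when $y_k<-1$. Both occur infinitely often, so $y_k$ does not converge. ∎

**Theorem 5.3** Fix $\alpha_1,\rho_1,\rho_2,\gamma,M$, and a nondecreasing $\zeta\ge0$ with $\zeta(\alpha)=O(\alpha^2)$ as $\alpha\downarrow0$.

(a) All limit points of all bounded infinite runs, on all $C^1$ problems, are stationary if and only if $\zeta(\alpha)>0$ for every $\alpha>0$.

(b) The sequence $x_1^{(k)}$ converges for all bounded infinite runs, on all tame $C^1$ problems, if and only if (1.2) holds.

**Proof**

Part (a) follows from Theorem 4.3(b) and Proposition 5.1. In (b), sufficiency is Theorem 4.6(b). Necessity follows from Proposition 5.1 if $\zeta$ has a zero, and from Proposition 5.2 otherwise. ∎

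For example, $\zeta(\alpha)=\exp(-\alpha^{-s})$ with $s>0$ always makes the limit points of bounded runs stationary. It guarantees convergence of the nonlinear variables on tame problems exactly when $s<1$.

## REFERENCES

1. Griffith, R.E., and Stewart, R.A., "A Nonlinear Programming Technique for the Optimization of Continuous Processing Systems," Management Science, Vol. 7 (1961), pp. 379–392.
2. Zhang, J., "A Successive Linear Programming Method and Its Convergence on Nonlinear Problems," Research Report CCS 450, Center for Cybernetic Studies, The University of Texas at Austin, 1983.
3. Zhang, J., Kim, N.-H., and Lasdon, L., "An Improved Successive Linear Programming Algorithm," Management Science, Vol. 31 (1985), pp. 1312–1331.
4. Fletcher, R., "A Model Algorithm for Composite Nondifferentiable Optimization Problems," Mathematical Programming Study, Vol. 17 (1982), pp. 67–76.
5. Yuan, Y., "Conditions for Convergence of Trust Region Algorithms for Nonsmooth Optimization," Mathematical Programming, Vol. 31 (1985), pp. 220–228.
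6. Byrd, R.H., Gould, N.I.M., Nocedal, J., and Waltz, R.A., "On the Convergence of Successive Linear-Quadratic Programming Algorithms," SIAM Journal on Optimization, Vol. 16 (2005), pp. 471–489.
7. Burke, J.V., and Engle, A., "Line Search and Trust-Region Methods for Convex-Composite Optimization," arXiv:1806.05218.
8. Conn, A.R., Gould, N.I.M., and Toint, Ph.L., Trust-Region Methods (SIAM, Philadelphia, 2000).
9. Cartis, C., Gould, N.I.M., and Toint, Ph.L., "On the Evaluation Complexity of Composite Function Minimization with Applications to Nonconvex Nonlinear Programming," SIAM Journal on Optimization, Vol. 21 (2011), pp. 1721–1739.
10. Yuan, Y., "An Example of Non-convergence of Trust Region Algorithms," in Advances in Nonlinear Programming (Kluwer, Dordrecht, 1998).
11. Powell, M.J.D., "On the Convergence of a Wide Range of Trust Region Methods for Unconstrained Optimization," IMA Journal of Numerical Analysis, Vol. 30 (2010), pp. 289–301.
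12. Kurdyka, K., "On Gradients of Functions Definable in O-minimal Structures," Annales de l'Institut Fourier, Vol. 48 (1998), pp. 769–783.
13. Absil, P.-A., Mahony, R., and Andrews, B., "Convergence of the Iterates of Descent Methods for Analytic Cost Functions," SIAM Journal on Optimization, Vol. 16 (2005), pp. 531–547.
14. Bolte, J., and Pauwels, E., "Majorization-Minimization Procedures and Convergence of SQP Methods for Semi-algebraic and Tame Programs," Mathematics of Operations Research, Vol. 41 (2016), pp. 442–465.
15. Pauwels, E., "The Value Function Approach to Convergence Analysis in Composite Optimization," arXiv:1604.01654.
16. Xu, J., Li, G., and Pong, T.K., "Kurdyka–Łojasiewicz-Based Convergence Analysis with Approximate Weakly Convex Subdifferentials: Bundle, Quadratic Penalty, and Moving Balls Approximation Methods," arXiv:2610.26263.
17. Mao, Y., Szmuk, M., Xu, X., and Açıkmeşe, B., "Successive Convexification: A Superlinearly Convergent Algorithm for Non-convex Optimal Control Problems," arXiv:1804.06539.
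18. van den Dries, L., and Miller, C., "Geometric Categories and O-minimal Structures," Duke Mathematical Journal, Vol. 84 (1996), pp. 497–540.
19. Kolda, T.G., Lewis, R.M., and Torczon, V., "Optimization by Direct Search: New Perspectives on Some Classical and Modern Methods," SIAM Review, Vol. 45 (2003), pp. 385–482.
20. Spingarn, J.E., and Rockafellar, R.T., "The Generic Nature of Optimality Conditions in Nonlinear Programming," Mathematics of Operations Research, Vol. 4 (1979), pp. 425–430.
21. Minty, G.J., "Monotone (Nonlinear) Operators in Hilbert Space," Duke Mathematical Journal, Vol. 29 (1962), pp. 341–346.
22. Evans, L.C., and Gariepy, R.F., Measure Theory and Fine Properties of Functions (CRC Press, Boca Raton, 1992).
23. Ostrowski, A.M., Solution of Equations and Systems of Equations, 2nd ed. (Academic Press, New York, 1966).
24. Mangasarian, O.L., and Shiau, T.-H., "Lipschitz Continuity of Solutions of Linear Inequalities, Programs and Complementarity Problems," SIAM Journal on Control and Optimization, Vol. 25 (1987), pp. 583–595.
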